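\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[total={6.4in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\hI}{\widehat{\mathcal{I}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\done}{\hfill$\square$}

\title{\bf A Short Proof of the Convergence Theorem\\ for Deep Jump Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep jump learning, due to Cai, Shi, Song and Lu, evaluates a policy with a continuous treatment by cutting the treatment range into intervals and fitting a neural network on each. Its main theorem concerns mean outcomes that are piecewise constant in the treatment. It states that the method finds the number of change points, and estimates their locations and the policy value at explicit rates. We give a short proof of the whole theorem, based on one risk inequality for the fitted piecewise function. The proof lowers the logarithmic factor from $\log^8 n$ to $\log^3 n$ and needs no smoothness of the behavior policy. We also show by an example that the companion statement for Lipschitz mean outcomes does not hold for every policy.
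\end{abstract}

\section{Introduction}
A new dosing or pricing rule often has to be assessed from records collected under an older one. This task is known as off-policy evaluation. When the treatment is continuous, almost no recorded treatment coincides with the one the new rule prescribes, so nearby treatments must be pooled. Kernel methods pool over a window of fixed width \citep[see e.g.,][]{kallus}. The deep jump learning (DJL) method of \citet{djl} learns the windows from the data, by penalized least squares with one deep neural network (DNN) per interval.

The main guarantee for DJL is Theorem 1 of \citet{djl}. The only other treatment we know is the analysis of deep jump interval-learning in \citet[Theorem 3 of the arXiv version]{jil}, which follows the same plan. Two features make that plan long. \textbf{First, each interval is treated as a separate regression problem.} One must identify its target, prove that the target is smooth, establish a rate uniformly over intervals, and exclude short intervals. \textbf{Second, the objective function is expanded twice}, once for consistency and again for rates.

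This paper makes two contributions. The main one is a proof that needs neither step. We regard the fitted networks as a single function of the features and the treatment, and compare it with a single competitor. \textbf{The resulting inequality controls the risk and the number of intervals together.} Its probabilistic part is proved from Jensen's and Markov's inequalities. From the literature we take only two standard facts about ReLU networks, on which the original proof also rests. The second contribution concerns the separate Lipschitz result, Theorem 2 of \citet{djl}, for which we give a counterexample.

\section{Preliminaries}
This section fixes the model and the estimator, states the two facts about networks, and credits the earlier ideas that we use.

\subsection{Problem Formulation}
Let $O_i=(X_i,A_i,Y_i)$, $1\le i\le n$, be independent copies of $O=(X,A,Y)$. The feature vector $X$ has support $[0,1]^p$, the treatment $A$ lies in $[0,1]$, and $Y$ is the outcome. As in the theory of \citet{djl}, the density $b(a|x)$ of $A$ given $X=x$ is known and satisfies the positivity condition $b\ge c_*>0$. Put $b(\I|x)=\int_{\I}b(a|x)\,da$ and $Q(x,a)=E(Y|X=x,A=a)$. The value of a policy $\pi:[0,1]^p\to[0,1]$ is $V(\pi)=E[Q\{X,\pi(X)\}]$.

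A partition $\D$ divides $[0,1]$ into finitely many intervals of the form $[u,v)$, except that the last one is closed. It has $|\D|$ intervals, and their endpoints in $(0,1)$ form its set of change points $J(\D)$. We write $|\I|$ for the length of an interval, and $\mathcal{B}(m)$ for the partitions whose change points are multiples of $1/m$.

\subsection{Deep Jump Learning}
Each grid interval $\I$ is assigned a nonrandom class of networks $\mathcal{Q}_{\I}$. The sample is split into a fixed number $\mathcal{L}\ge2$ of equal folds $\mathbb{L}_1,\dots,\mathbb{L}_{\mathcal{L}}$, whose complements have size $N\in[n/2,n]$. For each $\ell$, DJL minimizes
\begin{equation}\label{eq:obj}
\frac1N\sum_{i\notin\mathbb{L}_\ell}\{Y_i-f(X_i,A_i)\}^2+\gamma_n|\D|
\end{equation}
over partitions $\D$ and functions $f$ such that
\begin{equation}\label{eq:cand}
f(x,a)=\sum_{\I\in\D}q_{\I}(x)\ind(a\in\I),\qquad \D\in\mathcal{B}(m),\quad q_{\I}\in\mathcal{Q}_{\I}.
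\end{equation}
Call the result $(\hD^{(\ell)},\hQ^{(\ell)})$. We allow any measurable choice that comes within $1/n$ of the infimum. Let $\hI^{(\ell)}(x)$ be the interval of $\hD^{(\ell)}$ that contains $\pi(x)$. The value is estimated by a cross-fitted doubly robust average \citep[cf.][]{dudik},
\begin{equation}\label{eq:value}
\widehat V(\pi)=\frac1n\sum_{\ell=1}^{\mathcal{L}}\sum_{i\in\mathbb{L}_\ell}
\left(\hQ^{(\ell)}\{X_i,\pi(X_i)\}+\frac{\ind\{A_i\in\hI^{(\ell)}(X_i)\}}{b\{\hI^{(\ell)}(X_i)|X_i\}}
\Big[Y_i-\hQ^{(\ell)}\{X_i,\pi(X_i)\}\Big]\right).
\end{equation}
This is the estimator of Section 3.2 of \citet{djl}, applied fold by fold. Their Section 3.3 prints $\ind(A_i\in\I)$ for $\ind\{\pi(X_i)\in\I\}$ in the plug-in term. We read that as a misprint, since the unbiasedness used in their proof requires \eqref{eq:value}.

\subsection{ReLU Networks}
An architecture is a directed acyclic graph with ReLU hidden units and one linear output unit. Connections may skip layers. Its parameters are all its weights and biases, which may be arbitrary real numbers. We use the following two results.

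\smallskip
\noindent (F1.) \citep[Proposition 3]{yarotsky} For $0<\eta<1$, some network with depth and number of parameters $O\{1+\log(1/\eta)\}$ approximates $(y,z)\mapsto yz$ within $\eta$ on $[-2,2]^2$.

\smallskip
\noindent (F2.) \citep[growth function estimate in the main upper bound]{bhlm} Fix an architecture with $W$ parameters and $L$ hidden layers, and inputs $z_1,\dots,z_T$ with $T\ge W(L+1)$. As $q$ ranges over the functions it computes, the vector $(\ind\{q(z_j)>0\})_{j\le T}$ takes at most $\{4eT(L+1)\}^{W(L+1)}$ values.

\subsection{Penalized Least Squares and Change Point Detection}
Consistent selection of the number of change points by a penalty goes back to \citet{yao}. Comparing a penalized fit with a fixed competitor, after a union bound over models, is the standard method of model selection \citep{bbm}; see \citet{arlot} for its use in segmentation. The work closest to ours in approach is \citet{garreau}. For sequences without covariates, they obtain both the number and the locations of the changes on one high-probability event.

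Our deviation bound is of the type proved by \citet{lbw}; see also \citet[Theorem 11.4]{gkkw}. We derive it from the second-sample argument of \citet{vc}, keeping a negative quadratic term as in \citet{liang} and working with exponential moments as in \citet{kanade}. The approximating networks follow the construction of \citet[Theorem 1]{yarotsky}. None of these devices is new. Our contribution is to show that they make the interval-wise analysis of DJL unnecessary.

\section{The Main Idea}\label{sec:idea}
Suppose that $Q(x,\cdot)$ is constant on each interval of a partition $\D_0$. Let $K=|\D_0|$, and let $\delta$ be the length of its shortest interval. Fix a fold, drop the superscript $\ell$, and write $\hK=|\hD|$. Define
\[
R(f)=E\{f(X,A)-Q(X,A)\}^2,\qquad r_n=n^{-2\beta/(2\beta+p)}\log^3n,
\]
where the expectation is over a new observation and $\beta$ is the smoothness of $Q$ in $x$. For $\tau\in J(\D_0)$, let $d(\tau)$ be the distance from $\tau$ to $J(\hD)$, with $d(\tau)=\infty$ if that set is empty.

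Each interval can gain $O(r_n)$ by overfitting, whatever its length, and it pays $\gamma_n$. This leads to
\begin{equation}\label{eq:key}
\tfrac12R(\hQ)+(\gamma_n-C_0r_n)(\hK-K)\le Cr_n
\end{equation}
for some constants $C_0$ and $C$. On the other hand, a function that ignores a jump must be wrong on one side of it, which gives
\begin{equation}\label{eq:geo}
\min\{d(\tau),\delta\}\le CR(\hQ)\qquad\text{for all }\tau\in J(\D_0).
\end{equation}
When $r_n\ll\gamma_n\ll1$, inequality \eqref{eq:key} forbids extra intervals and makes the risk small. Inequality \eqref{eq:geo} then forbids missed jumps. Hence $\hK=K$, the penalty drops out of \eqref{eq:key}, and the same two inequalities give the rates.

\section{Theory}
Let $s=\lceil\beta\rceil-1$. The H\"older class $\Phi(\beta,c)$ consists of the functions $h$ on $[0,1]^p$ whose partial derivatives of orders $0,\dots,s$ are bounded by $c$ in absolute value, and which satisfy $|\partial^\alpha h(x)-\partial^\alpha h(z)|\le c\|x-z\|_2^{\beta-s}$ whenever $\|\alpha\|_1=s$. We work under two conditions.

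\smallskip
\noindent (A1.) $Q(\cdot,a)\in\Phi(\beta,c)$ for every $a$.

\noindent (A2.) The fits $\hQ^{(\ell)}$ are bounded by a constant that does not depend on $n$.
\smallskip

Condition (A2) is that of \citet{djl}. Their (A1) also asks that $b(a|\cdot)\in\Phi(\beta,c)$. Put $n_{\I}=\max(n|\I|,2)$, where the maximum only keeps logarithms positive. We call the family $\{\mathcal{Q}_{\I}\}$ \emph{admissible} if the following hold uniformly in $n$ and $\I$.

\smallskip
\noindent (N1.) The members of $\mathcal{Q}_{\I}$ are computed by one architecture, with $L_{\I}\asymp\log n_{\I}$ hidden layers and $W_{\I}\asymp n_{\I}^{p/(2\beta+p)}\log n_{\I}$ parameters.

\noindent (N2.) $\sup_{h\in\Phi(\beta,c)}\inf_{q\in\mathcal{Q}_{\I}}\|q-h\|_\infty=O\{n_{\I}^{-\beta/(2\beta+p)}\}$.

\subsection{Properties under the Piecewise Model}
Suppose that for a fixed partition $\D_0$,
\begin{equation}\label{eq:model}
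Q(x,a)=\sum_{\I\in\D_0}q_{\I,0}(x)\ind(a\in\I),
\end{equation}
where adjacent intervals carry different functions.

\begin{theorem}\label{thm}
Assume \eqref{eq:model} and (A1). Let $Y$ be bounded, let $A$ have a bounded density, and let $m\asymp n$, $\gamma_n\to0$ and $\gamma_n/r_n\to\infty$. Admissible families exist. For every admissible family under which (A2) holds, with probability at least $1-O(n^{-2})$, every fold satisfies

\smallskip
\noindent (i) $|\hD^{(\ell)}|=|\D_0|$;

\noindent (ii) $\max_{\tau\in J(\D_0)}\min_{\widehat\tau\in J(\hD^{(\ell)})}|\widehat\tau-\tau|=O(r_n)$.

\smallskip
\noindent If moreover $\Pr\{|\pi(X)-\tau|\le\epsilon\}=O(\epsilon)$ for each $\tau\in J(\D_0)$, then

\smallskip
\noindent (iii) $\widehat V(\pi)=V(\pi)+O_p(r_n)+O_p(n^{-1/2})$.
\end{theorem}

Three comments are in order. First, this contains Theorem 1 of \citet{djl}, which has $\log^8n$ in place of $\log^3n$ both in the condition on $\gamma_n$ and in the conclusions. Second, the classes in their proof are chosen to satisfy (N1) and (N2), so we analyze the same estimator. In particular, the weights are not restricted. Third, (A2) can always be enforced. Deleting from each $\mathcal{Q}_{\I}$ the functions whose supremum norm exceeds a large constant preserves admissibility.

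\subsection{Properties under the Lipschitz Model}
Theorem 2 of \citet{djl} treats functions $Q$ that are Lipschitz in $a$. For $\beta=p=1$ it prescribes $\gamma_n\asymp n^{-3/5}$ and asserts that $\widehat V(\pi)-V(\pi)=O_p(n^{-1/5})$ for every policy. The next example satisfies its hypotheses.

\begin{proposition}\label{prop}
Let $X$ and $A$ be independent and uniform on $[0,1]$, and let
\[
Q(x,a)=\max(x^5/2-|a-x|,\,0),\qquad Y=Q(X,A),\qquad \pi(x)=x.
\]
Suppose that $\gamma_n\asymp n^{-3/5}$, that each $\mathcal{Q}_{\I}$ contains the zero function, and that (A2) holds. Then $V(\pi)-\widehat V(\pi)\ge n^{-3/16}/12-O_p(n^{-1/5})$.
\end{proposition}

Since $3/16<1/5$, the asserted rate fails. The original argument bounds the bias by a supremum over $a$ of an expectation over $X$, which is not valid when $a=\pi(X)$ varies with $X$. This does not affect Theorem \ref{thm}, whose proof makes no use of Proposition \ref{prop}.

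\subsection{Comparison with the Earlier Proof}
The proof of Theorem 1 in \citet[Appendix D of the arXiv version]{djl} has five components that ours does without.
\begin{enumerate}
\item It proves that $x\mapsto E(Y|A\in\I,X=x)$ is smooth for every $\I$. We approximate only the $K$ true pieces, which is why $b$ need not be smooth.
\item It proves a uniform rate for the interval-wise fits and a separate bound on cross terms, using the concentration inequality of \citet{massart} and the maximal inequality of \citet{cck}. We bound the excess loss as a whole, by $\cosh z\le e^{z^2/2}$.
\item It bounds the lengths and the number of the selected intervals in advance. Our deviation bound holds for all grid partitions.
\item It treats consistency and rates in two passes. We read both from \eqref{eq:key} and \eqref{eq:geo}.
\item It appeals to the asymptotic theory of doubly robust estimators. We use an exact formula for the bias and Chebyshev's inequality.
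\end{enumerate}
Both proofs need an approximation bound and a capacity bound for networks. The earlier one takes these in the form of Lemma 7 of \citet{farrell} and a VC dimension estimate. We start from (F1) and (F2).

\section{Discussion}
Networks enter our proof only through (N2) and a count of their rounded values on finitely many points. The argument therefore applies to other regression classes for which these two bounds are available. The rate $r_n$, including its logarithmic factor, matches the one that \citet{sh} obtained for a single network regression. We do not claim that it is optimal for locating change points. Under the Lipschitz model, Proposition \ref{prop} shows that a corrected statement needs a slower rate or further conditions, and we have not determined its sharp form.

\appendix
\section{Technical Proof}
The letter $C$ stands for a constant that may differ between occurrences but does not depend on $n$, $k$ or $\I$. We take $n$ larger than a nonrandom threshold. Since $\mathcal{L}$ is fixed, it is enough to treat one fold. We drop its superscript and label its training sample $O_1,\dots,O_N$.

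Fix an integer $B\ge c+1$ that bounds $|Y|$ and $|\hQ|$. Let $\mathcal{F}_k$ be the set of functions \eqref{eq:cand} with $|\D|=k$ and $\|f\|_\infty\le B$. Define the excess loss and its training average by
\[
g_f(O)=\{Y-f(X,A)\}^2-\{Y-Q(X,A)\}^2,\qquad \hR(f)=\frac1N\sum_{i=1}^Ng_f(O_i).
\]
If $\|f\|_\infty\le B$, both squares lie in $[0,4B^2]$, and $g_f=(Q-f)(2Y-Q-f)$. Hence
\begin{equation}\label{eq:mom}
|g_f|\le4B^2,\qquad Eg_f=R(f),\qquad Eg_f^2\le16B^2R(f).
\end{equation}
We state three lemmas, prove them, and then turn to Theorem \ref{thm} and Proposition \ref{prop}.

\begin{lemma}\label{lem:net}
An admissible family exists.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $\mathcal{U}$ be a countable class of measurable functions with values in $[-1/10,1/10]$. Suppose it has at most $M$ distinct restrictions to any $2N$ points. Then
\[
Z=\sup_{u\in\mathcal{U}}\sum_{i=1}^N\{u(O_i)-Eu(O)-4Eu^2(O)\}\qquad\text{satisfies}\qquad Ee^Z\le M.
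\]
\end{lemma}

\begin{lemma}\label{lem:dev}
Under the conditions of Theorem \ref{thm}, there is a constant $C_0$ such that, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:dev}
|\hR(f)-R(f)|\le\tfrac12R(f)+C_0kr_n\qquad\text{for all }k\le m\text{ and }f\in\mathcal{F}_k.
\end{equation}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:net}}
This is the construction of \citet{yarotsky}, written out so as to include non-integer $\beta$. Put $G=\lceil n_{\I}^{1/(2\beta+p)}\rceil\ge2$. For $v\in\{0,1/G,\dots,1\}^p$, let $\phi_v(x)=\prod_j\max(1-G|x_j-v_j|,0)$. These functions sum to one on $[0,1]^p$, and $\phi_v(x)=0$ unless $\|x-v\|_\infty<1/G$. By Taylor's theorem, each $h\in\Phi(\beta,c)$ is uniformly within $CG^{-\beta}$ of
\[
\sum_v\sum_{\|\alpha\|_1\le s}\frac{\partial^\alpha h(v)}{\alpha!}\,\phi_v(x)(x-v)^\alpha .
\]
The sum has $O(G^p)$ terms, with coefficients bounded by $c$.

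Each $\phi_v(x)(x-v)^\alpha$ is a product of at most $p+s$ factors in $[-1,1]$, and each factor is computed exactly by a network of bounded size. Multiply the factors in turn by (F1), with $\eta=G^{-\beta-p}/(p+s)$. Each step adds at most $\eta$ to the error, so the partial products stay in $[-2,2]$ and the final error is at most $G^{-\beta-p}$.

Run these subnetworks in parallel and place the coefficients at the output. The total error is $O(G^{-\beta})$, the depth is $O(\log G)$, and there are $O(G^p\log G)$ parameters. The graph does not depend on $h$. Add idle units if needed to reach the orders in (N1), and let $\mathcal{Q}_{\I}$ consist of all functions this architecture computes. \done

\subsection{Proof of Lemma \ref{lem:exp}}
For $|y|,|z|\le1/10$,
\begin{equation}\label{eq:cosh}
\tfrac12\big(e^{y-z-4z^2}+e^{z-y-4y^2}\big)=e^{-2y^2-2z^2}\cosh\{(y-z)(1+2y+2z)\}\le1,
\end{equation}
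because $\cosh t\le e^{t^2/2}$, $(y-z)^2\le2(y^2+z^2)$ and $(1+2y+2z)^2\le2$.

Let $O_1',\dots,O_N'$ be an independent copy of the sample. By Jensen's inequality,
\[
Ee^Z\le E\sup_{u\in\mathcal{U}}\prod_{i=1}^N\exp\{u(O_i)-u(O_i')-4u^2(O_i')\}.
\]
The right side is unchanged if each pair $(O_i,O_i')$ is swapped according to an independent fair coin. Given the $2N$ points, the supremum involves at most $M$ distinct products, and we bound it by their sum. The average of each product over the coins splits into $N$ factors of the form \eqref{eq:cosh}, so it is at most one. \done

\subsection{Proof of Lemma \ref{lem:dev}}
Networks are continuous, so $\mathcal{F}_k$ is separable in the supremum norm. Both sides of \eqref{eq:dev} are continuous in that norm, so we may assume that $\mathcal{F}_k$ is countable. Write $\bar f=\lceil nf\rceil/n$ for the rounding of $f$. It is still bounded by $B$.

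We first count rounded functions. For $q\in\mathcal{Q}_{\I}$ with $|q|\le B$, the value $\bar q(x)$ is determined by the indicators $\ind\{q(x)-j/n>0\}$ for integers $-Bn\le j<Bn$. The map $(x,t)\mapsto q(x)-t$ is a network with one additional parameter. Apply (F2) with $T=4Bn^2$. By (N1), the functions $\bar q$ have at most
\[
\exp(CW_{\I}L_{\I}\log n)\le\exp(Cnr_n)
\]
restrictions to any $2N$ points. There are at most $m^k$ partitions with $k$ intervals, and $\log m=O(nr_n)$. So the class
\[
\mathcal{U}_k=\{\pm\lambda g_{\bar f}:f\in\mathcal{F}_k\},\qquad\lambda=1/(128B^2),
\]
has at most $\exp(C_1knr_n)$ restrictions to any $2N$ points, for some constant $C_1$.

By \eqref{eq:mom}, each $u=\pm\lambda g_{\bar f}$ satisfies $|u|\le1/32$ and $4Eu^2\le\lambda R(\bar f)/2$. Lemma \ref{lem:exp} and Markov's inequality show that, except with probability at most $n^{-2k}$,
\[
\lambda N\big\{|\hR(\bar f)-R(\bar f)|-\tfrac12R(\bar f)\big\}\le C_1knr_n+2k\log n\qquad\text{for all }f\in\mathcal{F}_k.
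\]
The exceptional probabilities sum over $k$ to at most $2n^{-2}$. Divide by $\lambda N\ge\lambda n/2$. Since $|g_f-g_{\bar f}|\le4B/n$, replacing $\bar f$ by $f$ then costs only $O(1/n)$, and \eqref{eq:dev} follows. \done

\subsection{Proof of Theorem \ref{thm}}
Existence is Lemma \ref{lem:net}. We use the notation $K$, $\hK$, $\delta$ and $d(\tau)$ of Section \ref{sec:idea}, and work on the event \eqref{eq:dev}, which depends only on the training sample. Part 1 establishes \eqref{eq:key} and \eqref{eq:geo}. Part 2 deduces (i) and (ii), and Part 3 proves (iii).

\smallskip
\noindent\textit{Part 1.} Round each true change point up to a multiple of $1/m$. This gives a partition in $\mathcal{B}(m)$ with $K$ intervals, each of length at least $\delta/2$. On each of them, (A1) and (N2) provide a network within $Cn^{-\beta/(2\beta+p)}\le1$ of the corresponding true piece. Together these networks define some $f^*\in\mathcal{F}_K$. The rounding affects a set of treatments of length at most $K/m$, and $A$ has a bounded density. Hence
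\[
R(f^*)\le Cn^{-2\beta/(2\beta+p)}+C/m\le Cr_n.
\]
The squared loss in \eqref{eq:obj} differs from $\hR(f)$ by a term that does not involve $f$, so
\[
\hR(\hQ)+\gamma_n\hK\le\hR(f^*)+\gamma_nK+1/n.
\]
By (A2), $\hQ\in\mathcal{F}_{\hK}$. Applying \eqref{eq:dev} to both sides and rearranging gives
\[
\tfrac12R(\hQ)+(\gamma_n-C_0r_n)(\hK-K)\le\tfrac32R(f^*)+2C_0Kr_n+1/n\le Cr_n,
\]
which is \eqref{eq:key}.

Now fix $\tau\in J(\D_0)$. Let $q_-$ and $q_+$ be the true pieces on its two sides, and put $t=\min\{d(\tau),\delta\}$. We may assume $t>0$. The interval $(\tau-t,\tau+t)\subset[0,1]$ contains no estimated change point, so on it $\hQ(x,a)$ equals a single function $q(x)$. By positivity,
\[
R(\hQ)\ge c_*t\,E\big[\{q(X)-q_-(X)\}^2+\{q(X)-q_+(X)\}^2\big]\ge\frac{c_*t}{2}\,E\{q_+(X)-q_-(X)\}^2.
\]
The last expectation is a positive constant, because $q_-$ and $q_+$ are distinct continuous functions and $X$ has full support. This proves \eqref{eq:geo}.

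\smallskip
\noindent\textit{Part 2.} If $\hK>K$, then \eqref{eq:key} gives $\gamma_n\le(C+C_0)r_n$, which is false for large $n$. So $\hK\le K$. Inequality \eqref{eq:key} also gives $R(\hQ)\le2K\gamma_n+2Cr_n\to0$. By \eqref{eq:geo}, every true change point then has an estimated one within distance $\delta/4$. True change points are at least $\delta$ apart, so these $K-1$ estimated points are distinct. Hence $\hK=K$, which is (i). As there are no other estimated change points, every interval of $\hD$ has length at least $\delta/2$.

With $\hK=K$, inequality \eqref{eq:key} gives $R(\hQ)=O(r_n)$. By \eqref{eq:geo}, there is a nonrandom $\rho_n=O(r_n)$ with $d(\tau)\le\rho_n$ for all $\tau\in J(\D_0)$. This is (ii).

\smallskip
\noindent\textit{Part 3.} Condition on the training sample. The terms of \eqref{eq:value} from the held-out fold are independent copies of
\begin{equation}\label{eq:psi}
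\psi=wY+(1-w)\hQ\{X,\pi(X)\},\qquad w=\frac{\ind\{A\in\hI(X)\}}{b\{\hI(X)|X\}}.
\end{equation}
By Part 2, $0\le w\le2/(c_*\delta)$, so $\psi$ is bounded by a constant. By Chebyshev's inequality, the fold average is $E\psi+O_p(n^{-1/2})$. Since $E(w|X)=1$,
\begin{equation}\label{eq:bias}
E\psi-V(\pi)=E\big(w\,[Q(X,A)-Q\{X,\pi(X)\}]\big).
\end{equation}

The integrand is bounded. It vanishes unless $A$ and $\pi(X)$ lie in the same estimated interval but in different true intervals. In that case some $\tau\in J(\D_0)$ lies between them. One of the two is then within $\rho_n$ of $\tau$, for otherwise the estimated change point nearest to $\tau$ would separate them. Therefore
\[
|E\psi-V(\pi)|\le C\sum_{\tau\in J(\D_0)}\big[\Pr(|A-\tau|\le\rho_n)+\Pr\{|\pi(X)-\tau|\le\rho_n\}\big]=O(r_n).
\]
These bounds are uniform over training samples in the event \eqref{eq:dev}, whose probability tends to one. Averaging over the folds gives (iii). \done

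\subsection{Proof of Proposition \ref{prop}}
Put $\omega(x)=x^5/2$ and $t=n^{-1/32}$. Fix a fold, and let $j$ be the number of intervals of $\hD$ contained in $[0,t)$. If $j\ge1$, compare the fit with the candidate that merges these intervals, uses the zero function there, and is otherwise unchanged. This gives
\[
(j-1)\gamma_n\le\frac1N\sum_{i=1}^NY_i^2\,\ind(A_i<t)+\frac1n,
\]
which also holds if $j=0$. When $Y\ne0$ we have $A>X-\omega(X)\ge X/2$. Hence
\[
E\{Y^2\ind(A<t)\}\le\int_0^{2t}2\omega^3(x)\,dx=O(t^{16})=O(n^{-1/2}),
\]
and Markov's inequality gives $j=O_p(n^{1/10})$. Merging all the intervals shows in the same way that $|\hD|=O(1/\gamma_n)$.

Now condition on the training sample, and define $\psi$ and $w$ by \eqref{eq:psi}. Here $|\psi|\le C(1+w)$ and $Ew^2=\int_0^1|\hI(x)|^{-1}dx=|\hD|$. So the fold average differs from $E\psi$ by $O_p\{(n\gamma_n)^{-1/2}\}=O_p(n^{-1/5})$.

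Let $\mu(x)$ be the average of $Q(x,\cdot)$ over $\hI(x)$. Identity \eqref{eq:bias} holds for any partition, and here it reads $V(\pi)-E\psi=\int_0^1\{\omega(x)-\mu(x)\}dx$. The function $Q(x,\cdot)$ is nonnegative, has maximum $\omega(x)$, and has integral at most $\omega^2(x)$. Thus $\mu(x)\le\min\{\omega(x),\omega^2(x)/|\hI(x)|\}$. At most $j+1$ estimated intervals meet $[0,t)$, so
\[
V(\pi)-E\psi\ge\int_0^t\omega(x)\,dx-\omega^2(t)\int_0^t\frac{dx}{|\hI(x)|}\ge\frac{t^6}{12}-\frac{(j+1)t^{10}}{4}=\frac{n^{-3/16}}{12}-O_p(n^{-17/80}).
\]
Since $17/80>1/5$, averaging over the folds proves the claim. \done

\end{document}
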